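# Good Datasets Can Make Bad Pairs: The Divergence Threshold of Bisimulation Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning, a value function is learned by bootstrapping on single transitions, while a bisimulation kernel is learned by bootstrapping on pairs. The kernel method KROPE stabilizes value function learning once its representation has been found. It has also been suggested that finding the representation is the safer task, because bad pairs should be rarer than bad transitions. We ask whether data that are harmless for value learning can be harmful in pairs, and we determine the exact worst-case threshold.

Let $w\ge1$ be the numerical radius of the transition operator under the data distribution. Linear TD is stable for all features exactly when $\gamma w<1$. We prove that semi-gradient KROPE with a linear encoder, trained on pairs from datasets with coefficients at most $w_1,w_2>1$, is guaranteed to stay bounded if and only if $2\gamma w_1w_2\le1$. Past this threshold it can blow up in finite time from an open set of initializations. The factor $2$ is the largest quantum violation of a Bell inequality. We also show that KROPE can blow up from small random initializations with one dataset and one-hot inputs.

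## 1 Introduction

Temporal-difference (TD) learning can diverge on off-policy data, and whether it does depends on the features (Baird, 1995; Ghosh & Bellemare, 2020). Pavse et al. (2025) proposed KROPE, which learns features whose inner products reproduce a bisimulation kernel. They proved that such features stabilize least-squares policy evaluation (LSPE).

However, KROPE finds its features by off-policy bootstrapping, so it may diverge itself. Pavse et al. study this risk by drawing the two members of each training pair from two datasets. In their example, KROPE diverges only when both datasets are rich in transitions that destabilize TD. They suggest that learning the representation may therefore be easier than learning the value function. This explanation presumes that a bad pair is made of bad parts, which leads to our question:

> ***If no choice of features makes TD diverge on either of two datasets, can KROPE diverge on their pairs?***

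It can. Our contributions are as follows:

1. We find the exact amount of distribution shift that KROPE with a linear encoder tolerates on paired datasets. For $\gamma\ge1/2$, arbitrarily small shift can cause blow-up (Sections 3.1 and 3.2).
2. We trace the threshold to a Bell inequality. We show that the encoder width needed to diverge along a ray, at distance $\delta$ from the threshold, is $\exp(\Theta(\delta^{-1/2}))$ (Section 3.3).
3. We show that KROPE also tolerates strictly less shift than TD on a single dataset (Section 4.1).
4. We give a tabular problem on which KROPE blows up from small random initializations at every width, and we locate its threshold (Section 4.2).

## 2 Background

This section fixes the learning dynamics and the measure of distribution shift, and then reviews earlier work.

### 2.1 Problem Setup and Notation

A target policy induces a transition matrix $P$ on a finite state-action space $\mathcal X$. Rewards are $r:\mathcal X\to[-1,1]$ and the discount is $\gamma\in(0,1)$. A *dataset* is a distribution $\mu$ on $\mathcal X$ with full support. We write $D=\operatorname{diag}(\mu)$ and $\hat P=D^{1/2}PD^{-1/2}$.

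For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\operatorname{sym}X=(X+X^\top)/2$. The numerical radius is $\omega(A)=\max|v^*Av|$ over complex unit vectors $v$.

### 2.2 The KROPE Learning Dynamics

Let $K_1(x,y)=1-|r(x)-r(y)|/2$. The KROPE kernel solves $K=K_1+\gamma PKP^\top$, and the algorithm fits it by $\Phi\Phi^\top$. We study linear encoders $\Phi=\Psi W$. The native features $\Psi\in\mathbb R^{|\mathcal X|\times p}$ have full column rank, $W\in\mathbb R^{p\times d}$, and $d$ is the *width*.

Pairs are drawn from $\mu_1\otimes\mu_2$. The standard algorithm has $\mu_1=\mu_2$, and the pairing experiment of Pavse et al. varies $\mu_2$. The expected semi-gradient flow is

$$\dot W=\operatorname{sym}\big(\Psi^\top D_1(K_1+\gamma P\Phi\Phi^\top P^\top-\Phi\Phi^\top)D_2\Psi\big)W=(Q+\mathcal E(M))W,\tag{1}$$

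where $M=WW^\top$, $Q=\operatorname{sym}(\Psi^\top D_1K_1D_2\Psi)$, and

$$\mathcal E(M)=\operatorname{sym}(\gamma C_1MC_2^\top-B_1MB_2),\qquad B_i=\Psi^\top D_i\Psi,\quad C_i=\Psi^\top D_iP\Psi.\tag{2}$$

Weight decay, which we include only where stated, replaces $Q$ by $Q-\lambda I$. A trajectory *blows up* if $\|W\|\to\infty$ in finite time. It *diverges along a ray* if $\|M\|_F\to\infty$ and $M/\|M\|_F$ converges.

### 2.3 Good Datasets

**Definition 1 (Shift coefficient).** The shift coefficient of $\mu$ is

$$w(\mu)=\max_{f\ne0}\frac{\langle f,Pf\rangle_\mu}{\langle f,f\rangle_\mu}.$$

We call $\mu$ *good* if $\gamma w(\mu)<1$.

Since $\hat P$ has nonnegative entries, $w(\mu)=\omega(\hat P)$. We always have $w(\mu)\ge1$, with equality for stationary $\mu$.

Linear TD and LSPE are stable for *every* $\Psi$ exactly when $\mu$ is good. Indeed, goodness gives $\operatorname{sym}(B-\gamma C)\succ0$ and places the eigenvalues of $\gamma B^{-1}C$ in the open unit disc. If $\mu$ is not good, the maximizing $f$ is a feature for which neither method is stable.

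Goodness also excludes blow-up of TD with a linear encoder and a linear head, $q=\Psi W\theta$. In that case the derivative of the squared parameter norm is a positive multiple of $\langle q,r+\gamma Pq-q\rangle_\mu$, which is bounded above.

### 2.4 Related Works

**Bisimulation kernels.** Castro et al. (2023) introduced the kernel recursion and proved that its exact operator is a contraction. Pavse et al. (2025) adapted it to offline evaluation, analyzed its exact solutions, and examined divergence of training experimentally. We know of no earlier divergence threshold for these dynamics. Zheng et al. (2026) raise a related convergence question for forward-backward representations.

**Divergence of TD.** Conditions like Definition 1 are standard for linear TD (Tsitsiklis & Van Roy, 1997; Kolter, 2011). Brandfonbrener & Bruna (2020) control on-policy TD with homogeneous models by differentiating the parameter norm, and Theorem 1 uses their argument. Our tabular example uses the graph of Baird (1995) without his shared features. Unequal update frequencies also destabilize tabular differential TD (Antrobius & Zhang, 2026).

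**Matrix analysis and Bell inequalities.** We use numerical radius results of Holbrook (1969) and Ando (1973), and the time-scale argument of Fisher & Fuller (1958). The Bell inequality is that of Collins et al. (2002), in the form of Zohren & Gill (2008). Zohren et al. (2010) determined its maximal violation. The first half of the proof of Lemma 1 is a real, quantitative version of their Fourier construction. Our contribution is to turn that violation into divergence of learning.

## 3 The Divergence Threshold for Paired Datasets

We first give a sufficient condition for boundedness and then show that it cannot be improved. All proofs are in Appendix B.

### 3.1 When KROPE Stays Bounded

**Theorem 1.** *If $\gamma\,w(\mu_1)\|\hat P_2\|<1$, then every trajectory of (1) is bounded. This holds whenever $2\gamma\,w(\mu_1)w(\mu_2)\le1$. For width $d=1$, it suffices that $\gamma\,w(\mu_1)w(\mu_2)<1$.*

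A stationary dataset has $\|\hat P_2\|=1$, so it can safely be paired with any good dataset. One might therefore expect the factor $2$ to be an artifact that disappears as $w(\mu_2)\to1$.

### 3.2 Sharpness of the Threshold

Our main result shows that the factor is needed for all $w_1,w_2>1$.

**Theorem 2.** *Let $w_1,w_2>1$ and $2\gamma w_1w_2=1+\delta>1$. There are a deterministic chain, datasets with $w(\mu_i)<w_i$, and $p\le\exp(O(1+\delta^{-1/2}))$ native features with the following property. For every reward function, every weight decay and every width $d\ge p$, the flow (1) blows up along a ray from a nonempty open set of initializations.*

*With constant rewards and no weight decay, this set can be taken to be a cone. A centered Gaussian initialization then blows up with a positive probability that does not depend on its scale.*

Thus, for $w_1,w_2>1$, KROPE is bounded on all problems with $w(\mu_i)\le w_i$ **if and only if** $2\gamma w_1w_2\le1$. For every $\gamma$, some pairs of good datasets lie past this threshold. For $\gamma\ge1/2$, both coefficients can be arbitrarily close to their on-policy value.

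> **Takeaway #1: Pairing good datasets.** TD tolerates shift up to $w=1/\gamma$. KROPE on paired datasets tolerates only $w_1w_2\le1/(2\gamma)$, which leaves no margin at the usual discount factors.

### 3.3 Connection to Bell Inequalities

Let $H=D_1^{1/2}\Phi\Phi^\top D_2^{1/2}$ and $R=\gamma\hat P_1H\hat P_2^\top-H$. At large scale, the parameter norm increases when $\operatorname{tr}(RH^\top)>0$. Two-dimensional examples achieve this as soon as $2\gamma w_1w_2>1$. Such growth can be momentary, because the encoder shrinks some directions while it expands others. Growth along a ray requires *every eigenvalue* of $RH^\top$ to have nonnegative real part.

The borderline case is that $H$ is upper triangular and $R$ is strictly lower triangular. To construct it, view a unit-norm matrix as a state shared by two parties. Its upper triangular mass, in a given pair of bases, is the probability that the first party's outcome is at most the second's. With two bases per party, Lemma 1 produces the borderline case at $\gamma w_1w_2=1/\beta$, where $\beta$ is the largest value of

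$$\Pr(a_+\le b_+)+\Pr(a_-\le b_-)-\Pr(a_+\le b_-)-\Pr(a_-\le b_+).$$

For jointly distributed random variables this expression is at most $1$, since $a_+\le b_+<a_-\le b_-<a_+$ is impossible. For quantum measurements its supremum is $2$ (Zohren et al., 2010). Approaching the supremum takes many dimensions, and the same is true of KROPE.

**Theorem 3.** *If a trajectory of width $d$ diverges along a ray, then*

$$2\gamma\,w(\mu_1)w(\mu_2)\ge1+\frac1{6\log_2^2(2d)}.$$

Hence the width in Theorem 2 is optimal for divergence along a ray, up to the constant in the exponent, as $\delta\to0$.

## 4 Learning from a Single Dataset

In this section, $\mu_1=\mu_2=\mu$.

### 4.1 Linear Features

Besides (1), we consider training the kernel $\Psi M\Psi^\top$ directly in the symmetric matrix $M$. This is linear TD on pairs: $\dot M=Q+\mathcal E(M)$.

**Proposition 1.**

*(a) If $\gamma w(\mu)^2>1$, there is a single native feature for which (1) blows up from every $W\ne0$.*

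*(b) Let $w>1$. Direct training converges on all problems with $w(\mu)\le w$ if and only if $2\gamma w^2\le1$. Otherwise, on some such problem, almost every trajectory is unbounded.*

By (a), any dataset on which some features destabilize TD also admits features that destabilize KROPE. When $\gamma^{-1/2}<w(\mu)<\gamma^{-1}$, only KROPE can be destabilized.

### 4.2 A Tabular Counterexample

The preceding constructions choose the native features adversarially. We now take $\Psi=I$, for which TD converges on every dataset.

The *star* has $n$ leaves and a hub. Every state moves to the hub, and all rewards are equal. The dataset puts mass $\alpha$ on the hub and spreads the rest evenly over the leaves. An exact KROPE representation exists already at width one, namely $\phi\equiv(1-\gamma)^{-1/2}$.

**Theorem 4.** *Consider (1) on the star with $\Psi=I$ and any width $d\ge1$. Let $\alpha_*=\gamma^2/(2-\gamma)^2$.*

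*(a) If $\alpha>\alpha_*$, every trajectory is bounded.*

*(b) Suppose $\alpha<\alpha_*$ and*

$$n>\frac{2(1-\alpha)}{\alpha\gamma\kappa_0},\qquad\kappa_0=\min\Big\{\frac\alpha2,\ \frac{(1-\alpha)\gamma^2}4-\alpha(1-\gamma)\Big\}>0.$$

*For every $\Phi_0$ with $\mu^\top\Phi_0\ne0$, the trajectory from $\sigma\Phi_0$ blows up for all sufficiently small $\sigma>0$. In particular, with i.i.d. $\mathcal N(0,\sigma^2)$ entries, the probability of blow-up tends to $1$ as $\sigma\to0$.*

For $\gamma=0.99$ we have $\alpha_*\approx0.961$, and at $\alpha=1/2$ eighteen leaves suffice. That dataset consists of two-step rollouts of the target policy itself, started at a uniform leaf.

Intuitively, the hub is updated more often than any leaf, so its feature outruns theirs. The targets grow with the square of the hub feature, while the predictions for hub-leaf pairs lag behind. Those pairs then push the hub feature further out.

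> **Takeaway #2: Divergence without aliasing.** KROPE can blow up with full coverage, an exactly representable kernel, and no parameters shared between states.

## 5 Limitations and Future Work

Our results concern the expected flow of the KROPE loss alone. They do not cover lagged target networks, layer normalization, adaptive optimizers or a joint value loss, and we report no experiments. They refute a worst-case advantage of bootstrapping on pairs, but are compatible with an advantage on typical data. In particular, the features in Theorem 2 are very ill-conditioned.

Theorem 1 gives boundedness and not convergence, and Theorem 3 covers only divergence along a ray. For the factorized flow (1) on a single dataset with $d\ge2$, we have not settled the range $1/2<\gamma w^2\le1$.

## 6 Conclusion

We asked whether datasets that are safe for TD can be unsafe when their transitions are paired. For linear encoders this can happen exactly when $2\gamma w_1w_2>1$, and the sharp constant comes from a Bell inequality. On a single dataset, even tabular KROPE can blow up. The stability of a bisimulation representation therefore does not carry over to the procedure that learns it.

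## Appendix A: Background

We use three published results.

**Fact 1 (Holbrook, 1969).** For square complex matrices, $\omega(A\otimes B)\le\omega(A)\|B\|$. Hence

$$|\operatorname{tr}(X^*AXB^\top)|\le\min\{\omega(A)\|B\|,\ \|A\|\omega(B)\}\,\|X\|_F^2.$$

**Fact 2 (Ando, 1973).** If $\omega(A)\le1$, there is a Hermitian $Z$ with

$$\begin{pmatrix}I+Z&A\\A^*&I-Z\end{pmatrix}\succeq0.$$

Consequently $\|Z\|\le1$ and $A=(I+Z)^{1/2}C(I-Z)^{1/2}$ for some $C$ with $\|C\|\le1$. If $A$ is real, taking real parts makes $Z$ real.

**Fact 3 (de Bruijn & Wilf, 1962).** The largest eigenvalue of $\big(1/(m+m')\big)_{m,m'=1}^{\ell}$ is $\pi-O(1/\log^2\ell)$.

## Appendix B: Theoretical Results

### B.1 Supporting Theoretical Results

Lemmas 1 and 2 construct a borderline kernel. Lemmas 3 to 5 turn it into an attracting direction of blow-up. Lemma 6 realizes the required matrices in a Markov chain.

**Definition 2.** A *$\tau$-witness* is a triple $(A_1,A_2,H)$ of real square matrices of equal size such that $H\ne0$, $\omega(A_1)\omega(A_2)<\tau$, and $RH^\top$ is nilpotent, where $R=A_1HA_2^\top-H$.

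**Lemma 1.** *For $\tau=(1+\delta)/2$ with $\delta>0$, there is a $\tau$-witness of size at most $\exp(O(1+\delta^{-1/2}))$.*

*Proof.* Let $\ell\ge2$, $n=4\ell^2$, and $\theta_m=\pi(2m-1)/n$ for $1\le m\le n/2$. Define $n\times n$ matrices

$$\Pi_m(k,l)=\tfrac2n\cos(\theta_m(l-k)),\qquad J_m(k,l)=\tfrac2n\sin(\theta_m(l-k)).$$

The vectors $n^{-1/2}(e^{\pm i\theta_mk})_k$ form an orthonormal basis. So the $\Pi_m$ are mutually orthogonal rank-two projections summing to $I$, and $J_m$ is a quarter turn on the range of $\Pi_m$. Thus $U=\sum_mJ_m$ commutes with every $\Pi_m$, and $U^\top=-U=U^{-1}$.

Let $\mathcal T$ keep the upper triangular part of a matrix, including the diagonal. Put $O_+=I$ and $O_-=U$. For signs $s,t$, define

$$\mathcal T_{st}(X)=O_s\,\mathcal T(O_s^\top XO_t^\top)\,O_t,\qquad\mathcal B=\sum_{s,t}st\,\mathcal T_{st}.$$

Each $\mathcal T_{st}$ is an orthogonal projection, so $\mathcal B$ is self-adjoint. Let $\beta$ be its largest eigenvalue.

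*A lower bound on $\beta$.* Let $\lambda\ge0$ be the unit top eigenvector in Fact 3, and set $\xi=\frac12\sum_{m\le\ell}\lambda_m\Pi_m(I+U)$. Then $\|\xi\|_F=1$, $U^\top\xi=\xi U^\top=\xi^\top$, and $U^\top\xi U^\top=-\xi$. Therefore

$$\langle\xi,\mathcal B\xi\rangle=2\sum_{k<l}(\xi_{kl}^2-\xi_{lk}^2)=\frac4{n^2}\sum_{m,m'}\lambda_m\lambda_{m'}\sum_{j=1}^{n-1}(n-j)\sin\big((\theta_m+\theta_{m'})j\big).$$

If $e^{i\theta}\ne1$ is an $n$th root of unity, then $\sum_{j=1}^{n-1}(n-j)\sin(j\theta)=\frac n2\cot\frac\theta2$. Also $\cot x\ge1/x-1$ on $(0,\pi/2]$. Hence

$$\beta\ge\frac2n\sum_{m,m'}\lambda_m\lambda_{m'}\cot\frac{\pi(m+m'-1)}n\ge\frac2\pi\sum_{m,m'}\frac{\lambda_m\lambda_{m'}}{m+m'}-\frac{2\ell}n=2-O\Big(\frac1{\log^2\ell}\Big).$$

So $\beta>1/\tau$ for some $\ell\le\exp(O(1+\delta^{-1/2}))$.

*The witness.* Take $X\ne0$ with $\mathcal BX=\beta X$. Let $H$ be the $2\times2$ block matrix with blocks $H_{st}=\mathcal T_{st}X$, and let

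$$A_1=A_2=\beta^{-1/2}\begin{pmatrix}I&-I\\I&-I\end{pmatrix}.$$

This matrix is orthogonally similar to $2\beta^{-1/2}\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$, so $\omega(A_1)\omega(A_2)=1/\beta<\tau$.

Every block of $A_1HA_2^\top$ equals $\beta^{-1}\mathcal BX=X$. Thus $H\ne0$ and $R_{st}=X-\mathcal T_{st}X$. Now $O_s^\top R_{st}O_t^\top$ is strictly lower triangular and $O_s^\top H_{st}O_t^\top$ is upper triangular. It follows that every block

$$O_s^\top(RH^\top)_{ss'}O_{s'}=\sum_t(O_s^\top R_{st}O_t^\top)(O_{s'}^\top H_{s't}O_t^\top)^\top$$

is strictly lower triangular. Hence $RH^\top$ is nilpotent. ∎

A *cell* is an index pair $(i,j)$ with $i\le j$. A *staircase* is a set of cells closed under decreasing $i$ and increasing $j$. A proper staircase must omit a diagonal cell.

**Lemma 2.** *Suppose a $\tau$-witness exists, and let $p$ be the smallest possible size. There is a $\tau$-witness of size $p$ such that:*

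1. *$H$ is upper triangular with positive diagonal, and $R$ is strictly lower triangular.*
2. *The map $L_0X=\mathcal T(X-A_1XA_2^\top)$ on upper triangular matrices has a positive principal minor on every proper staircase.*

*Proof.* Given any witness, let the columns of $U_1$ and $U_2$ be orthonormal bases of the column and row spaces of $H$. Consider the compression

$$\tilde A_i=U_i^\top A_iU_i,\qquad\tilde H=U_1^\top HU_2,\qquad\tilde R=U_1^\top RU_2=\tilde A_1\tilde H\tilde A_2^\top-\tilde H.\tag{3}$$

The numerical radii do not increase. The matrices $\tilde R\tilde H^\top=U_1^\top(RU_2\tilde H^\top)$ and $RH^\top=(RU_2\tilde H^\top)U_1^\top$ have the same nonzero eigenvalues. So the compression is a witness of size $\operatorname{rank}H$. In particular, no witness has $\operatorname{rank}H<p$.

Apply (3) to a witness of size $p$, for which $H$ is invertible. Choose $U_1$ to make $RH^\top$ strictly lower triangular. Then choose $U_2$, by an RQ decomposition, to make $H$ upper triangular with positive diagonal. In these bases $R=(RH^\top)H^{-\top}$ is strictly lower triangular, which proves the first claim.

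Let $Y$ be a proper staircase. Suppose the minor on $Y$ vanishes when $A_1$ is replaced by $gA_1$, for some $g\in[0,1]$. Then there is $H'\ne0$ supported on $Y$ such that $R'=gA_1H'A_2^\top-H'$ vanishes on $Y$.

If $i\le k$ and $H'_{kj}\ne0$, then $(i,j)\in Y$ and so $R'_{ij}=0$. Thus $R'H'^\top$ is strictly lower triangular, and $(gA_1,A_2,H')$ is a witness. But $H'$ is triangular with a zero on its diagonal, so its rank is below $p$, a contradiction. The minor equals $1$ at $g=0$ and never vanishes on $[0,1]$, so it is positive at $g=1$. ∎

**Lemma 3 (after Fisher & Fuller, 1958).** *Let real $q\times q$ matrices $G_z$ converge, as $z\to\infty$, to a matrix with nonzero leading principal minors $\Delta_1,\dots,\Delta_q$. Put $\Delta_0=1$, and let $e_1>\dots>e_q$. Then the eigenvalues of $\operatorname{diag}(z^{e_k})G_z$ are $z^{e_k}(\Delta_k/\Delta_{k-1}+o(1))$ for $k=1,\dots,q$.*

*Proof.* Expanding in principal minors, the characteristic polynomial is

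$$\sum_{k=0}^q(-1)^kz^{e_1+\dots+e_k}(\Delta_k+o(1))\,x^{q-k}.$$

Fix $k$ and substitute $x=z^{e_k}y$. After division by the largest power of $z$, the polynomial converges to $\pm y^{q-k}(\Delta_{k-1}y-\Delta_k)$. The nonzero root of this limit is simple and so persists. This gives $q$ roots of different orders of magnitude. ∎

Call a pair $(B,C)$ of real matrices *$w$-admissible* if $B\succ0$ and $|v^*Cv|<w\,v^*Bv$ for all complex $v\ne0$. This property is invariant under simultaneous congruence.

**Definition 3.** A linear map $\mathcal E$ on symmetric matrices has an *attracting ray* if there are $M_0\succ0$ and $\rho>0$ with the following two properties:

1. $\mathcal E(M_0)=\rho I$.
2. Apart from the simple eigenvalue $2\rho$, whose eigenvector is $M_0$, all eigenvalues of $\mathcal J(Y)=\mathcal E(Y)M_0+M_0\mathcal E(Y)$ have negative real part.

Here $\mathcal J$ is invertible, and hence so is $\mathcal E$. Therefore $M_0=\rho\,\mathcal E^{-1}(I)$ depends continuously on $\mathcal E$, and the property survives small perturbations of $\mathcal E$. It also survives multiplication of $\mathcal E$ by a positive scalar.

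**Lemma 4.** *Let $\tau=\gamma w_1w_2$, and let $p$ be the smallest size of a $\tau$-witness. There are $w_i$-admissible $p\times p$ pairs $(B_i,C_i)$ for which the map (2) has an attracting ray.*

*Proof.* Take the witness of Lemma 2. By scaling $A_1$ and $A_2$ with reciprocal factors, we may assume $\omega(A_i)<\sqrt\gamma\,w_i$.

*Step 1: moving past the borderline.* Let $S=I-\kappa E_{11}$, where $E_{11}$ is the matrix unit. Fix $\kappa>0$ so small that $(S,A_2/\sqrt\gamma)$ is $w_2$-admissible. Put $\mathcal R(X)=A_1XA_2^\top-XS$, and let $L=-\mathcal T\mathcal R$ on upper triangular matrices. Then

$$LX=L_0X-\kappa X_{11}E_{11}.$$

Since $L_0H=0$, we get $LH=-\kappa H_{11}E_{11}$. The minors of $L$ on staircases omitting $(1,1)$ equal those of $L_0$, so they are positive. Since $\det L_0=0$, the determinant of $L$ is $-\kappa$ times the minor omitting only $(1,1)$. Thus $\det L<0$.

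*Step 2: scaling the features.* For large $z$, let $\Lambda_1=\operatorname{diag}(z^{-pi})_{i=1}^p$ and $\Lambda_2=\operatorname{diag}(z^{(p+1)j})_{j=1}^p$. Set

$$B_1=\Lambda_1^2,\qquad B_2=\Lambda_2S\Lambda_2,\qquad C_i=\Lambda_iA_i\Lambda_i/\sqrt\gamma.$$

These pairs are admissible for every $z$, and $\mathcal E(M)=\operatorname{sym}\big(\Lambda_1\mathcal R(\Lambda_1M\Lambda_2)\Lambda_2\big)$.

We use the coordinates $h=\mathcal T(\Lambda_1M\Lambda_2)$ on symmetric matrices. That is, $h_{ij}=u_{ij}M_{ij}$ for $i\le j$, where $u_{ij}=z^{p(j-i)+j}$.

For $i<j$, the map $X\mapsto\Lambda_1X\Lambda_2$ weights entry $(j,i)$ by $z^{-(2p+1)(j-i)}$ times the weight of entry $(i,j)$. Applying this to both occurrences of the map gives

$$\mathcal E(M)_{ij}=-\nu_{ij}u_{ij}(L_zh)_{ij}\quad(i\le j),\qquad L_z\to L,$$

where $\nu_{ii}=1$ and $\nu_{ij}=1/2$ for $i<j$.

*Step 3: the ray.* Let $\rho=\kappa H_{11}z$. The equation $\mathcal E(M_0)=\rho I$ reads

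$$L_zh^0=-\kappa H_{11}\operatorname{diag}(z^{1-i}).$$

The right side tends to $LH$ and $L$ is invertible. So for large $z$ a solution exists, and $h^0\to H$. Moreover, $z^{(i+j)/2}(M_0)_{ij}\to H_{ii}\delta_{ij}$. Hence $M_0\succ0$ for large $z$.

*Step 4: attraction.* Put $g_{ij}=\nu_{ij}(L_zh)_{ij}$, and extend $g$, $u$ and $h^0$ symmetrically. In our coordinates,

$$(\mathcal Jh)_{ij}=-u_{ij}\sum_k\Big(\frac{u_{ik}}{u_{kj}}\,g_{ik}h^0_{kj}+\frac{u_{kj}}{u_{ik}}\,h^0_{ik}g_{kj}\Big).$$

For $i<j$, the ratio $u_{kj}/u_{ik}$ equals $z^{(p+1)(j-i)}$ when $k\le i$ and $z^{-p(j-i)}$ when $k\ge j$. Its exponent lies strictly between these two when $i<k<j$. With $e_{ij}=(2p+1)(j-i)+j$, we therefore obtain

$$(\mathcal Jh)_{ij}=-z^{e_{ij}}\Big(\sum_{k\le i}h^0_{ki}g_{kj}+o(1)\|h\|_F\Big)\quad(i<j),\qquad(\mathcal Jh)_{ii}=-2z^{e_{ii}}\sum_kh^0_{ik}g_{ik}.$$

The exponents $e_{ij}$ are distinct. Order the cells by decreasing exponent. Every initial segment is then a staircase, and $(1,1)$ comes last. Each displayed sum involves $g$ only at its own cell and at earlier cells. Thus

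$$\mathcal J=-\operatorname{diag}(z^{e_{ij}})\,(\Gamma L+o(1)),$$

where $\Gamma$ is lower triangular with diagonal entries $H_{ii}/2$ or $2H_{ii}$.

By Step 1, all leading principal minors of $\Gamma L$ are positive except the last, which is negative. By Lemma 3, for large $z$ all but one of the eigenvalues of $\mathcal J$ have negative real part. The remaining one is $2\rho$, because $\mathcal J(M_0)=2\rho M_0$. ∎

**Lemma 5.** *Suppose $\mathcal E$ has an attracting ray. For every symmetric $Q$ and every $d\ge p$, the flow $\dot W=(Q+\mathcal E(M))W$ blows up along a ray from a nonempty open set.*

*Proof.* Let $F(M)=\mathcal E(M)M+M\mathcal E(M)$. Then $\dot M=F(M)+QM+MQ$, and

$$F(M_0+Y)=2\rho(M_0+Y)+\mathcal JY+F(Y).$$

The stable subspace of $\mathcal J$ is complementary to $M_0$. Give it an inner product, with norm $|\cdot|$, for which $(Y,\mathcal JY)\le-c|Y|^2$ with $c>0$. Write $M=s(M_0+Y)$ with $Y$ in this subspace. For $|Y|\le1$ and $s\ge1$,

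$$\dot s=s^2\big(2\rho+O(|Y|^2+1/s)\big),\qquad\dot Y=s\big(\mathcal JY+O(|Y|^2+1/s)\big).$$

Choose $\eta$ small and then $s_0$ large. The open set $\{|Y|<\eta,\ s>s_0\}$ is then forward invariant, and $\rho s^2\le\dot s\le3\rho s^2$ on it. So $s\to\infty$ in finite time, and $\int s\,dt=\infty$. Since $\frac d{dt}|Y|\le s\big(-\frac c2|Y|+O(1/s)\big)$, we also get $Y\to0$.

The preimage of this set under $W\mapsto WW^\top$ is open. It is nonempty because $M_0\succ0$ and $d\ge p$. ∎

**Lemma 6.** *Let $w_1,w_2>1$, and let $(\bar B_i,\bar C_i)$ be $w_i$-admissible $p\times p$ pairs. There are a deterministic chain, $p$ linearly independent features, a number $\epsilon>0$, and datasets $\mu_i^\eta$ for small $\eta>0$, such that:*

1. *$w(\mu_i^\eta)<w_i$.*
2. *The features have mean zero under both datasets.*
3. *$(B_i,C_i)\to\epsilon(\bar B_i,\bar C_i)$ as $\eta\to0$.*

*Proof.* Pick $v_i\in(1,w_i)$ for which the $i$th pair is still $v_i$-admissible. Apply Fact 2 to $\bar B_i^{-1/2}\bar C_i\bar B_i^{-1/2}/v_i$, and write half of the block matrix as the Gram matrix of a real matrix with two column blocks. Multiplying both blocks on the right by $\bar B_i^{1/2}$ gives matrices $F_i,G_i$ with

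$$F_i^\top F_i+G_i^\top G_i=\bar B_i,\qquad2v_iF_i^\top G_i=\bar C_i.$$

Stack each matrix on its negative and divide by $\sqrt2$. Both identities are preserved, and the rows of each matrix now sum to zero.

For each $i$ and each row $k$, create a path $x_{ik}\to y_{ik}\to o$, where $o$ is a common absorbing state. The feature vector of $x_{ik}$ is row $k$ of $F_i/(2v_i)$. That of $y_{ik}$ is row $k$ of $G_i$, and that of $o$ is zero. The features are independent because $\bar B_1\succ0$.

Let $\mu_i^\eta$ put mass $4v_i^2\epsilon$ on each $x_{ik}$ and mass $\epsilon$ on each $y_{ik}$. It puts mass $\eta\le\epsilon$ on each state of the other family, and the remaining mass on $o$. Claims 2 and 3 follow by substitution.

The matrix $\hat P_i$ is a direct sum of blocks $\left(\begin{smallmatrix}0&2v_i\\0&0\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $(1)$, plus a single column of norm $O(\sqrt\epsilon)$. So $w(\mu_i^\eta)\le v_i+O(\sqrt\epsilon)$ uniformly in $\eta$, which proves claim 1 for small $\epsilon$. ∎

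### B.2 Main Theoretical Results

**Proof of Theorem 1.** Let $H=D_1^{1/2}\Phi\Phi^\top D_2^{1/2}$. Since $0\le K_1\le1$ entrywise,

$$\tfrac12\tfrac d{dt}\|W\|_F^2\le\|H\|_F+\gamma\langle H,\hat P_1H\hat P_2^\top\rangle-\|H\|_F^2.$$

By Fact 1, the inner product is at most $w(\mu_1)\|\hat P_2\|\,\|H\|_F^2$. If $d=1$, then $H$ has rank at most one, so the inner product factors and is at most $w(\mu_1)w(\mu_2)\|H\|_F^2$. Full support and full column rank give $\|H\|_F\ge c\|W\|_F^2$ for some $c>0$. Under either hypothesis, the norm therefore decreases outside a bounded set.

It remains to show that $\|\hat P\|<2w(\mu)$ for every dataset. Let $s=\|\hat P\|$. By Perron–Frobenius, there are nonnegative unit vectors $u,v$ with $\hat Pv=su$ and $\hat P^\top u=sv$. For $f=u+v$,

$$(\hat P+\hat P^\top)f=sf+(\hat Pu+\hat P^\top v).$$

The last vector is nonnegative, and it is nonzero because $\hat P$ has no zero row. Hence $2w(\mu)\ge\|\hat P+\hat P^\top\|>s$. ∎

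**Proof of Theorem 2.** Apply Lemmas 1 and 4 with $\tau=\gamma w_1w_2=(1+\delta)/2$. They give admissible pairs of the stated size whose map $\bar{\mathcal E}$ has an attracting ray. Realize these pairs by Lemma 6. The map $\mathcal E$ of the resulting problem tends to $\epsilon^2\bar{\mathcal E}$ as $\eta\to0$, so it has an attracting ray for small $\eta$. Rewards and weight decay affect only $Q$, and Lemma 5 applies.

With constant rewards, $K_1=\mathbf1\mathbf1^\top$. The features have mean zero, so $Q=0$ in the absence of weight decay. The flow is then homogeneous, and rescaling the initialization only rescales the trajectory and its time. ∎

**Proof of Theorem 3.** Write $w_i=w(\mu_i)$, and let $F$ be as in the proof of Lemma 5.

*Step 1: a spectral condition.* Let $M_0=\lim M/\|M\|_F$ and $a=\langle M_0,F(M_0)\rangle$. In the time variable defined by $d\sigma=\|M\|_F\,dt$,

$$\frac d{d\sigma}\log\|M\|_F\to a,\qquad\frac d{d\sigma}\frac M{\|M\|_F}\to F(M_0)-aM_0.$$

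Since $\|M\|_F\to\infty$, the first limit forces $\sigma\to\infty$ and $a\ge0$. The second then forces $F(M_0)=aM_0$.

Write $M_0=W_0W_0^\top$, where $W_0$ has full column rank $k\le d$. Put $G_0=W_0^\top W_0$ and $T=W_0^\top\mathcal E(M_0)W_0$. Then $TG_0+G_0T=aG_0^2$, whose unique solution is $T=aG_0/2\succeq0$.

Let $\Phi_i=D_i^{1/2}\Psi W_0$, $H=\Phi_1\Phi_2^\top$ and $R=\gamma\hat P_1H\hat P_2^\top-H$. Since $T=\operatorname{sym}(\Phi_1^\top R\Phi_2)$, all eigenvalues of $RH^\top=R\Phi_2\Phi_1^\top$ have nonnegative real part.

Compress as in (3), and apply a complex Schur decomposition on the left. We obtain $k\times k$ matrices $A_1,A_2$ and $H\ne0$ with $\omega(A_i)\le1$ and

$$R=\gamma w_1w_2A_1HA_2^\top-H,$$

such that $RH^*$ is upper triangular and its diagonal has nonnegative real part.

*Step 2: a triangular weight.* Let $Z$ be given by Fact 2 for $A_1$. Put $\ell=\log_2(2d)$, $\eta=1/(3\ell^2)$ and $V=I-\eta Z$. Let $G=V+\Gamma$ be the upper triangular matrix with real diagonal and Hermitian part $V$. Its diagonal is positive.

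The skew-Hermitian matrix $\Gamma$ has entries $-\eta\operatorname{sgn}(j-i)Z_{ij}$. The standard dyadic splitting of the indices writes it as a sum of $\lceil\log_2k\rceil$ matrices. Each is a direct sum of blocks $\left(\begin{smallmatrix}0&-\eta Z'\\\eta Z'^*&0\end{smallmatrix}\right)$, with $Z'$ a submatrix of $Z$. Hence $\|\Gamma\|\le\eta\ell$.

Triangularity gives $\operatorname{Re}\operatorname{tr}(GRH^*)\ge0$, that is,

$$\gamma w_1w_2\operatorname{Re}\operatorname{tr}(H^*GA_1HA_2^\top)\ge\|V^{1/2}H\|_F^2.$$

Fact 1 with $X=V^{1/2}H$ now yields

$$1\le\gamma w_1w_2\,\big\|I+V^{-1/2}\Gamma V^{-1/2}\big\|\;\big\|V^{1/2}A_1V^{-1/2}\big\|.$$

Because $\Gamma$ is skew-Hermitian, the square of the first norm is at most $1+\eta^2\ell^2/(1-\eta)^2\le1+\eta$. By Fact 2 and $\eta\le1/3$, the square of the second is at most

$$\max_{|x|\le1}(1-\eta x)(1+x)\cdot\max_{|x|\le1}\frac{1-x}{1-\eta x}=\frac{4(1-\eta)}{1+\eta}.$$

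Therefore $2\gamma w_1w_2\ge(1-\eta)^{-1/2}\ge1+\eta/2$. ∎

**Proof of Proposition 1.** (a) Take as the only feature a maximizer $f\ge0$ in Definition 1 with $\|f\|_\mu=1$. Then $M$ is a scalar, $Q\ge0$, and

$$\dot M=2QM+2(\gamma w(\mu)^2-1)M^2.$$

This blows up from every $M>0$.

(b) If $2\gamma w^2\le1$, the proof of Theorem 1 shows that $\langle M,\mathcal E(M)\rangle<0$ for all symmetric $M\ne0$. So the linear flow converges.

Otherwise, Lemmas 1 and 2 give a triangular witness for $\tau=\gamma w^2$, which we scale so that $\omega(A_i)<\sqrt\gamma\,w$. For small $\kappa>0$, set

$$S=I-\kappa H^{-1}\operatorname{diag}(1,\dots,p)H^{-\top},\qquad R'=A_1HA_2^\top-HS.$$

Then $R'H^\top=RH^\top+\kappa\operatorname{diag}(1,\dots,p)$ has distinct positive eigenvalues. Write it as $V_1^{-\top}\Theta^2V_1^\top$ with $\Theta$ positive diagonal, and let $V_2=H^\top V_1^{-\top}\Theta^{-1}$. This gives $V_1\Theta V_2^\top=H$ and $V_1^\top R'V_2=\Theta$.

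The pair

$$\bar B=V_1^\top V_1\oplus V_2^\top SV_2,\qquad\bar C=(V_1^\top A_1V_1\oplus V_2^\top A_2V_2)/\sqrt\gamma$$

is $w$-admissible, and $M=\left(\begin{smallmatrix}0&\Theta\\\Theta&0\end{smallmatrix}\right)$ satisfies $\gamma\bar CM\bar C^\top-\bar BM\bar B=M$. Apply Lemma 6 to two copies of this pair, and keep only the first dataset. For small $\eta$, its map $\mathcal E$ has an eigenvalue with positive real part. All trajectories starting outside a proper affine subspace are then unbounded. ∎

**Proof of Theorem 4.** Let $v$ be the hub feature and $\bar\alpha=1-\alpha$. Every pair has the same target $y=1+\gamma|v|^2$, so

$$\dot\phi_x=\mu(x)\sum_{x'}\mu(x')\,(y-\phi_x^\top\phi_{x'})\,\phi_{x'}.$$

(a) The matrix $\hat P$ has rank one, trace $1$ and norm $\alpha^{-1/2}$. Hence $w=w(\mu)=(1+\alpha^{-1/2})/2$, and $\alpha>\alpha_*$ is equivalent to $\gamma w<1$.

For $f=\Phi v$ we have $Pf=|v|^2\mathbf1$ and $\|f\|_\mu\ge\sqrt\alpha\,|v|^2$. Moreover,

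$$\tfrac12\tfrac d{dt}|v|^2=\alpha\langle f,\mathbf1+\gamma Pf-f\rangle_\mu\le\alpha\big(\|f\|_\mu-(1-\gamma w)\|f\|_\mu^2\big).$$

So $v$ and $y$ are bounded. With $H$ as in the proof of Theorem 1, we have $\frac12\frac d{dt}\|\Phi\|_F^2\le y\|H\|_F-\|H\|_F^2$. Thus $\Phi$ is bounded.

(b) The condition $\alpha<\alpha_*$ is equivalent to $\bar\alpha\gamma^2/4>\alpha(1-\gamma)$, so $\kappa_0>0$. Rescale time so that each leaf has rate $1$ and the hub has rate $m=n\alpha/\bar\alpha$. The hypothesis on $n$ says that $m\kappa_0>2/\gamma$. Choose $c_0\in(1/2,1)$ so close to $1$ that

$$\kappa=\min\{\alpha/2,\ \bar\alpha c_0\gamma^2/4-\alpha(1-\gamma)\}$$

also satisfies $m\kappa>2/\gamma$.

*Reduced equations.* Let $u$ and $\Delta$ be the mean and covariance of the leaf features. For each leaf, $\frac d{dt}(\phi_x-u)=-\Phi^\top D\Phi\,(\phi_x-u)$, so $\operatorname{tr}\Delta$ does not increase. Thus $\|\Delta\|\le\zeta:=\operatorname{tr}\Delta(0)=O(\sigma^2)$ at all times. We also have

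$$\dot u=\bar\alpha(y-|u|^2)u+\alpha(y-u^\top v)v-\bar\alpha\Delta u,$$

$$\dot v=m\big[\bar\alpha(y-u^\top v)u+\alpha(y-|v|^2)v-\bar\alpha\Delta v\big].$$

Take $\sigma$ so small that $\zeta<\alpha/2$ and $(m+1)\zeta<\alpha(1-c_0^2)$.

*An invariant cone.* Write $a=|u|$, $b=|v|$, $c=u^\top v/(ab)$ and $g=y-abc$. Let

$$\Omega=\{0<a\le\gamma b/2,\ c\ge c_0\}.$$

In $\Omega$ we have $1+\gamma b^2/2\le g\le y$ and $y-a^2\ge1$. Therefore

$$\dot a\ge\bar\alpha(1-\zeta)a+\alpha gbc\ge\alpha\gamma a^3/4.\tag{4}$$

On the face $c=c_0$,

$$\dot c\ge(1-c^2)\,g\,\Big(\frac{\alpha b}a+\frac{m\bar\alpha a}b\Big)-(m+1)\zeta\ge\alpha(1-c_0^2)-(m+1)\zeta>0.$$

On the face $a=\gamma b/2$,

$$\frac{\dot b}b\ge m\Big[\alpha-\zeta+\Big(\frac{\bar\alpha c_0\gamma^2}4-\alpha(1-\gamma)\Big)b^2\Big]\ge m\kappa(1+b^2),$$

$$\frac{\dot a}a\le\Big(\bar\alpha+\frac{2\alpha}\gamma\Big)y\le\frac2\gamma(1+b^2).$$

So $a/b$ strictly decreases on this face. Hence $\Omega$ is forward invariant, and by (4) every trajectory that enters it blows up.

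*Entering the cone.* As $\sigma\to0$, the rescaled trajectory $\Phi(t)/\sigma$ converges on compact time intervals to the solution of the flow linearized at zero. That solution has

$$u(t)=u_0+s(t)\bar\phi,\qquad v(t)=v_0+m\,s(t)\bar\phi,$$

where $\bar\phi=\Phi_0^\top\mu\ne0$ and $s(t)\to\infty$. Since $1/m<\gamma/2$, it lies in the interior of $\Omega$ at some finite time. Because $\Omega$ is a cone, the true trajectory also lies in $\Omega$ at that time for all sufficiently small $\sigma$.

A standard Gaussian $\Phi_0$ satisfies $\mu^\top\Phi_0\ne0$ almost surely, so the last claim follows by dominated convergence. ∎
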